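# Feature Contamination at Every Depth: The Out-of-Distribution Risk of ReLU Networks in Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can absorb features that are independent of the label and then fail when those features shift. Zhang et al. (2024) called this *feature contamination*. They showed that it causes an out-of-distribution (OOD) hinge risk of $\widetilde\Theta(1)$ in two-layer networks with a frozen output layer and a vanishing fraction of background features. We compute this risk and extend the result to every depth. Let $\rho$ be the ratio of background to core energy and $\kappa$ the strength of the shift. We prove that stochastic gradient descent (SGD) on all layers, with batches as small as one example, fits the training distribution and has OOD risk at least
$$\min\Big\{1,\frac{(1+\kappa)\bar\rho}{1+\bar\rho}\Big\}-o(1),\qquad \bar\rho=\min\{\rho,1\}.$$
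Equality holds when $\rho\le1$ or $\kappa\ge1$. Once $\kappa\bar\rho\ge1$, the network is as bad as the zero predictor. We prove convergence from a random initialization with identity middle layers, and the lower bound from every initialization at which training succeeds. The main tool is a description of all critical points of a deep ReLU network that separate two inputs.

## 1. Introduction

Failure under distribution shift is usually attributed to spurious correlations. Zhang et al. (2024) found a mechanism that needs none. A ReLU neuron that fires mostly on one class receives a gradient along the mean of the background features, even when the background is independent of the label. A later shift of the background lowers the neuron's activation. Their main result (Theorems 4.2 and 4.3) says that, at one iteration of SGD, a two-layer network has in-distribution (ID) risk $o(1)$ and OOD risk $\widetilde\Theta(1)$.

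This result has two limitations. (i) Quantitatively, it assumes that only a $1/\log d_0$ fraction of the $d_0$ features are background features, and it does not say whether the OOD risk stays away from zero. (ii) Structurally, it trains one layer, with large width and polynomially large batches. The experiments that motivate it use deep networks, whose analysis is left open there.

The closest other results concern implicit bias. On orthogonally separable data, the neurons of a two-layer ReLU network align with one direction per class (Phuong & Lampert, 2021; Lyu et al., 2021; Min et al., 2025). Liang et al. (2026) obtain finitely many directions on general data, again for two layers. For deep ReLU networks, class-wise structure is known for *global* minimizers with whitened inputs or unconstrained features (Ergen & Pilanci, 2021; Súkeník et al., 2023). Kang et al. (2024) observe that deep features shrink on OOD inputs, and explain this for inputs that leave a learned subspace. To our knowledge, no earlier work determines the OOD risk that SGD reaches in this problem or proves contamination beyond two layers.

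### 1.1 Our Results and Implications

**For the network of Zhang et al.,** we determine the risk up to $\widetilde O(d_0^{-1/2})$, at all iterations from the time of fitting to any polynomial horizon. In their regime it is $\Theta(1/\log d_0)$, so it tends to zero, as does the OOD classification error. We show that a constant fraction of background features gives a constant risk. Constant width and batch size one suffice.

**For deep networks,** we show that:

- the same formula holds at every depth, with all layers trained;
- no initialization avoids the lower bound, including one that generalizes perfectly;
- for $\rho\le1$, the first layer is contaminated under any objective with bounded gradients and weights;
- linear networks of every depth have no OOD gap.

## 2. A Model of Background Shift

**Notation.** We write $[a]_+=\max\{a,0\}$, entrywise for vectors. Norms are Euclidean or Frobenius unless marked. The expression $a=a'\pm e$ means $|a-a'|\le e$.

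### 2.1 Problem Setup

**Definition 2.1 (ID and OOD data).** Let $c,b\in\mathbb R^d$ be nonzero and orthogonal, with $\|c\|^2+\|b\|^2=1$. Let $b'\perp c$ satisfy $\langle b,b'\rangle\le0$. The label $y$ is uniform on $\{\pm1\}$, and the input is
$$x=\mu_y+\xi\ \ \text{(ID)},\qquad x=\mu'_y+\xi\ \ \text{(OOD)},\qquad \mu_y=yc+b,\quad \mu'_y=yc+b'.$$
In both cases $\|x\|\le R$ and $\mathbb E[e^{\langle v,\xi\rangle}\mid y]\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The two noise laws may differ.

Thus $c$ is the mean core signal, and the mean background moves from $b$ to $b'$. Put
$$\rho=\frac{\|b\|^2}{\|c\|^2},\qquad \bar\rho=\min\{\rho,1\},\qquad \kappa=-\frac{\langle b,b'\rangle}{\|b\|^2},\qquad r=\frac{[1-\kappa\bar\rho]_+}{1+\bar\rho}.$$
The expression in the abstract is $1-r$. The risks $\mathcal R_{\rm ID}$ and $\mathcal R_{\rm OOD}$ of a model $h$ are the expectations of $[1-yh(x)]_+$ under the two distributions.

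**Remarks on the data.** Zhang et al. use $d_0$ orthonormal features with independent bounded coefficients. Divide their inputs by the norm $S=\Theta(\sqrt{d_0})$ of a class mean. By Hoeffding's lemma, this gives Definition 2.1 with
$$\sigma=1/(2S),\qquad R=O(1),\qquad \kappa=\Theta(1),\qquad \rho=\Theta(d_{\rm bg}/d_{\rm core}),$$
where $d_{\rm bg}$ and $d_{\rm core}$ count background and core features. Small $\sigma$ therefore means many features. The noise may still be as long as the signal.

### 2.2 Models and Training

Each SGD step uses $N$ fresh ID examples, step size $\eta$ and weight decay $\lambda$. We call the derivative of a ReLU or of the hinge a *gate*. At a kink, a gate may take any value in $[0,1]$.

**Shallow model.** Let $h(x)=\frac1m\sum_{k\le m}s_k[\langle w_k,x\rangle]_+$. The signs $s_k$ are independent, uniform and frozen, and the initial weights $w_k^0\sim\mathcal N(0,\nu^2I)$ are independent. The update is
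$$w_k\leftarrow(1-\eta\lambda)w_k+\frac\eta N\sum_{i\le N}q_i\,g_{ki}\,s_ky_ix_i,\tag{1}$$
where $q_i$ is the hinge gate and $g_{ki}$ the ReLU gate. This is the model of Zhang et al. after rescaling. If their parameters are $\eta',\lambda'$, then $\eta=\eta'S^2/m$, $\lambda=\lambda'm/S^2=O(m^{-0.01})$ and $\nu=S/\sqrt d$.

**Deep model.** For depth $L\ge2$ and width $m$, put
$$\phi_0=x,\qquad z_l=W_l\phi_{l-1},\qquad \phi_l=[z_l]_+,\qquad h(x)=z_L\in\mathbb R.$$
All of $\theta=(W_1,\dots,W_L)$ is trained by $\theta\leftarrow(1-\eta\lambda)\theta-\eta g$, where $g$ is the backpropagated gradient of the average hinge loss on the batch. The rows of $W_1$ are denoted $w_k$.

The *identity initialization with gain $\beta$* draws the entries of $W_1$ independently from $\mathcal N(0,1/d)$. It sets $W_2=\dots=W_{L-1}=I$ and $W_L=\beta s^\top/m$, with uniform random signs $s$.

## 3. Main Theoretical Results

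**Technical challenges.** In the shallow model, the sign $s_k$ tells each neuron which class to serve. In a deep network, the signal sent back to a neuron can change sign over time. The objective is also nonsmooth and nonconvex, so knowing its global minimizers does not tell us where SGD goes. Finally, for $\rho>1$ the class means form an acute angle, and the classes interact even in two layers.

**Our approach.** For the shallow model we track two numbers per neuron: the update weight it has received from each class. For the deep model we show that SGD stays near critical points of the objective on the two class means. We then describe every critical point that separates those means, by an induction over layers on $2\times2$ Gram matrices. All proofs are in the appendix.

Call a network **$\varepsilon$-contaminated** if both of the following hold:

- every first-layer neuron has $\langle w_k,b\rangle\ge\bar\rho\,|\langle w_k,c\rangle|-\varepsilon$, and if $\rho\le1$ then $\langle w_k,b\rangle=\rho\,|\langle w_k,c\rangle|\pm\varepsilon$;
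- $\mathcal R_{\rm OOD}\ge1-r-\varepsilon$.

***1. The OOD risk has a closed form.*** We begin with the shallow model, where the rates are explicit.

**Theorem 3.1 (Shallow networks).** *Let $\rho\le\rho_{\max}$. There is $C=C(R,\rho_{\max})$ with the following property. For a horizon $T$ and $\delta\in(0,\frac12)$, put $\iota=\log(mNT/\delta)$ and $\varepsilon=(\sigma+\nu)\sqrt\iota$. Suppose that*
$$m\ge C\log(1/\delta),\qquad \varepsilon\le1/C,\qquad 0\le\lambda\le1/C,\qquad \eta\le\nu/(C\iota).$$
*Then with probability at least $1-\delta$, at every iteration $C/\eta\le t\le T$:*

1. *the network is $C\varepsilon$-contaminated, and at least $m/C$ neurons of each sign have $|\langle w_k,c\rangle|\ge1/C$;*
2. *$\mathcal R_{\rm ID}\le\mathbb E_{\rm ID}|yh(x)-1|\le C\varepsilon$;*
3. *if $\rho\le1$ or $\kappa\ge1$, then $\mathbb E_{\rm OOD}|yh(x)-r|\le C\varepsilon$, so $\mathcal R_{\rm OOD}=1-r\pm C\varepsilon$.*

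In the regime of Zhang et al., with inverse-polynomial step size and polynomial horizon, this gives
$$\mathcal R_{\rm ID}=\widetilde O(d_0^{-1/2}),\qquad \mathcal R_{\rm OOD}=\frac{(1+\kappa)\rho}{1+\rho}\pm\widetilde O(d_0^{-1/2})=\Theta\Big(\frac1{\log d_0}\Big).$$
By Markov's inequality, the OOD classification error there is $\widetilde O(d_0^{-1/2})$. Their simulations use $\rho=\kappa=1$, which lies outside their theorem. That point is on our threshold $\kappa\bar\rho=1$, where the risk tends to $1$. The condition $d\ge d_0^{2.01}$ is also unnecessary, since $d\gg d_0\iota$ already makes $\nu\sqrt\iota$ vanish.

***2. Depth does not remove contamination.*** The next theorem is our main result.

**Theorem 3.2 (ID and OOD risks at every depth).** *Fix $L\ge2$, $\rho>0$, $R$ and $\delta\in(0,\frac12)$. Choose $m\ge C\log(1/\delta)$ with $C=C(R,\rho)$, then $\beta\ge\beta_0$, then $0<\lambda\le\lambda_0$. Each threshold depends only on the quantities before it. For every $\varepsilon>0$ there is $K$, depending only on these choices, with the following property. Put $\iota=\log(2+N/\eta)$ and suppose that*
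$$(\sigma^2+1/d)\,\iota\le1/K,\qquad \eta\le1/(K\iota\sqrt d).$$
*Train the deep model from the identity initialization with gain $\beta$. Then with probability at least $1-\delta$, at all but $K/\eta$ of the iterations $t\le\exp(\eta^{-1/2})$:*

1. *the network is $\varepsilon$-contaminated, and $\|W_1c\|\ge\frac12B^{1-L}$, where $B^2=1+(2L+1)/\lambda$;*
2. *$\mathcal R_{\rm ID}\le\mathbb E_{\rm ID}|yh(x)-1|\le\varepsilon$;*
3. *if $\rho\le1$, $\kappa\ge1$ or $L=2$, then $\mathbb E_{\rm OOD}|yh(x)-r|\le\varepsilon$, so $\mathcal R_{\rm OOD}=1-r\pm\varepsilon$.*

For example, the hypotheses hold for the data of Zhang et al. with fixed $\rho$, $N=1$, $\eta=1/d$ and $d_0\le d\le\mathsf{poly}(d_0)$, once $d_0$ is large.

The threshold has a simple explanation. A contaminated neuron $w$ in the span of $b$ and $c$ satisfies
$$\langle w,\mu'_y\rangle\le(1-\kappa\bar\rho)\,|\langle w,c\rangle|.$$
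When $\kappa\bar\rho\ge1$, the shift switches off the whole first layer, and later layers cannot recover the core signal.

***3. A good initialization does not help.*** The identity initialization is used only to prove that training succeeds.

**Theorem 3.3 (Arbitrary initialization).** *Fix $L\ge2$, $m$, $\rho$, $R$ and $\lambda,\varepsilon,\delta>0$. There is $K$ such that the following holds for every $d$, $N$ and initial point $\theta_0$. Suppose that $\sigma\le1/K$ and $\eta\le K^{-1}(1+\|\theta_0\|)^{-2L}$. Then with probability at least $1-\delta$, at all but $K\log(2+\|\theta_0\|)/\eta$ of the iterations $t\le\exp(\eta^{-1/2})$, the deep model either has $\mathcal R_{\rm ID}\ge0.49$ or is $\varepsilon$-contaminated.*

This covers Gaussian initialization of all layers. It also covers prolonged fine-tuning of a network that initially ignores the background.

***4. Contamination does not depend on the objective.*** Let $W$ be the first ReLU layer of any model, trained on ID inputs with any loss. Its update has the form
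$$W\leftarrow(1-\eta\lambda)W-\frac\eta N\sum_iu_ix_i^\top,\qquad (u_i)_k=0\ \text{ whenever }\ \langle w_k,x_i\rangle<0.\tag{2}$$

**Theorem 3.4 (Arbitrary objectives).** *Let $\rho\le1$ and $0<\eta\lambda\le1$. Suppose that (2) holds with $\|u_i\|\le\Gamma$ and $\|W\|\le D$ throughout. The $u_i$ may depend arbitrarily on the past and on the current batch. Then at every iteration $t$,*
$$\mathbb E\sum_k\big[\rho|\langle w_k,c\rangle|-\langle w_k,b\rangle\big]_+^2\le D^2e^{-\lambda\eta t}+\frac{4\sigma D\Gamma+\eta R^2\Gamma^2}{\lambda}.$$

When the right side is small, a neuron cannot hold the mean core signal without also holding the background. This includes distillation from a robust teacher, which Zhang et al. study experimentally.

***5. Deep linear networks are not contaminated.***

**Theorem 3.5 (Linear networks).** *Replace every ReLU by the identity. Then Theorem 3.3 holds with the conclusion $\|W_1b\|\le\varepsilon$ and $|\mathcal R_{\rm OOD}-\mathcal R_{\rm ID}|\le\varepsilon$.*

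## 4. Conclusion

**Takeaway 1: Two numbers govern the damage.** For $\rho\le1$, the network keeps the fraction $[1-\kappa\rho]_+/(1+\rho)$ of its margin under the shift. This fraction does not depend on depth or width.

**Takeaway 2: Contamination is not a transient.** It is present at every critical point of the regularized two-point objective that separates the class means.

### 4.1 Limitations and Future Work

The constants in Theorems 3.2, 3.3 and 3.5 come from compactness and are not explicit. For $\rho>1$ and $\kappa<1$ we prove only a lower bound, except for the fully trained two-layer model. Past the threshold we show that the output vanishes, but we do not determine its sign. Our networks have no biases. Finally, we do not prove that training succeeds when all layers are Gaussian at initialization.

## References

- Benaïm, M., Hofbauer, J., and Sorin, S. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
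- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Bolte, J., Le, T., Moulines, É., and Pauwels, E. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.
- Bolte, J. and Pauwels, E. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
- Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- Ergen, T. and Pilanci, M. Revealing the structure of deep neural networks via convex duality. *ICML*, 2021.
- Kang, K., Setlur, A., Tomlin, C., and Levine, S. Deep neural networks tend to extrapolate predictably. *ICLR*, 2024.
- Liang, S., Jacobs, T., and Montúfar, G. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613, 2026.
- Lyu, K., Li, Z., Wang, R., and Arora, S. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.
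- Min, H., Zhu, Z., and Vidal, R. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. *NeurIPS*, 2025.
- Phuong, M. and Lampert, C. H. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.
- Súkeník, P., Mondelli, M., and Lampert, C. H. Deep neural collapse is provably optimal for the deep unconstrained features model. *NeurIPS*, 2023.
- Zhang, T., Zhao, C., Chen, G., Jiang, Y., and Chen, F. Feature contamination: Neural networks learn uncorrelated features and fail to generalize. *ICML*, 2024. arXiv:2406.03345.

# Appendix: Proofs of Theoretical Results

- Appendix A introduces the two-point objective.
- Appendix B proves Theorem 3.1.
- Appendix C describes the critical points of deep networks.
- Appendix D proves Theorems 3.2 and 3.3.
- Appendix E proves Theorems 3.4 and 3.5.

## A. Preliminaries

The class means are unit vectors. Put
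$$\gamma=\langle\mu_+,\mu_-\rangle=\frac{\rho-1}{\rho+1},\qquad \bar\gamma=[\gamma]_+.$$
Given $y$, the noise has mean zero and satisfies $\mathbb E\|\xi\|^2\le R^2$ and $\mathbb E\|A\xi\|^2\le\sigma^2\|A\|^2$ for every matrix $A$.

Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(b,c)$. Then
$$\Pi\mu'_y=yc-\kappa b=\tfrac{1-\kappa}2\mu_y-\tfrac{1+\kappa}2\mu_{-y}.\tag{3}$$

### A.1 The Two-Point Objective

Split $\theta$ into $\vartheta=(W_1\Pi,W_2,\dots,W_L)$ and $V=W_1(I-\Pi)$. We identify the range of $\Pi$ with $\mathbb R^2$, so the space containing $\vartheta$ does not depend on $d$. Define
$$A_y=yh(\mu_y),\qquad \mathcal E(\vartheta)=\frac12\sum_y[1-A_y]_++\frac\lambda2\|\vartheta\|^2.$$
Let $\mathcal G_y(\vartheta)$ be the set of backpropagated gradients of $[1-A_y]_+$ over all admissible gates, and put
$$\mathcal G(\vartheta)=\lambda\vartheta+\frac12\sum_y\operatorname{conv}\mathcal G_y(\vartheta).$$
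These set-valued maps are locally bounded and have closed graphs. A point $\vartheta$ is *critical* if $0\in\mathcal G(\vartheta)$. Let $\mathcal C$ be the set of critical points of norm at most $B$, where $B^2=1+(2L+1)/\lambda$. It is compact and contains $0$.

The next lemma is a special case of results of Bolte and Pauwels (2021).

**Lemma A.1 (Chain rule and critical values).** *Along an absolutely continuous curve, at almost every time, $\frac{d}{d\tau}\mathcal E(\vartheta)=\langle g,\dot\vartheta\rangle$ for all $g\in\mathcal G(\vartheta)$. Moreover, $\mathcal E(\mathcal C)$ is finite.*

*Proof.* An absolutely continuous function $a$ has $\dot a=0$ almost everywhere on $\{a=0\}$. So almost everywhere, the derivative of $[a]_+$ is $\dot a$ times any admissible gate. Applying this layer by layer and taking convex combinations proves the first claim.

The set $\mathcal C$ is semialgebraic, by the theorems of Carathéodory and Tarski–Seidenberg. A semialgebraic set has finitely many components, each connected by continuous semialgebraic paths (Bochnak et al., 1998, Chapter 2). The coordinates of such a path are piecewise monotone and $C^1$, hence absolutely continuous. Taking $g=0$ shows that $\mathcal E$ is constant on each component. ∎

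### A.2 Boundedness of the Iterates

**Lemma A.2 (Norm bound).** *If $\eta\lambda\le1$ and $\eta LR^2\max\{\|\theta_0\|,B\}^{2L-2}\le1$, then for all $t$,*
$$\|\theta_{t+1}\|^2\le(1-\eta\lambda)\|\theta_t\|^2+(2L+1)\eta,\qquad \|\theta_t\|\le\max\{\|\theta_0\|,B\}.$$

*Proof.* For every choice of gates, $\langle W_l,\partial h/\partial W_l\rangle=h$. The hinge gate vanishes when $yh>1$, so $-\langle\theta,g\rangle\le L$. Also $\|g\|^2\le LR^2\|\theta\|^{2L-2}$. Expanding $\|(1-\eta\lambda)\theta-\eta g\|^2$ gives both claims by induction. ∎

## B. Shallow Networks: Proof of Theorem 3.1

We prove a version that tolerates small perturbations, for use in Appendix D. Expanding weights over training inputs follows Cao et al. (2022). The use of favourably initialized neurons follows Zhang et al. (2024).

Let $W$ have rows $w_k$, and let $h$ be the shallow model. A **$\zeta$-run** follows (1) with $q_ig_{ki}$ replaced by $q_ig_{ki}+e_{ki}$, where $|e_{ki}|\le\zeta$, $q_i,g_{ki}\in[0,1]$, and

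- $q_i=1$ if $y_ih(x_i)<1-\zeta$, and $q_i=0$ if $y_ih(x_i)>1+\zeta$;
- $g_{ki}=1$ if $\langle w_k,x_i\rangle>\zeta\|Wx_i\|_\infty$, and $g_{ki}=0$ if $\langle w_k,x_i\rangle<0$.

Update (1) is a $0$-run, so Theorem 3.1 is a case of the following lemma.

**Lemma B.1 (Perturbed dynamics).** *Theorem 3.1 holds for $\zeta$-runs with $\varepsilon=(\sigma+\nu)\sqrt\iota+\zeta(1+\eta T)$, provided that $\zeta^2m\le\delta/C$. In addition, $yh(\mu_y)=1\pm C\varepsilon$. The good event depends only on the initialization and the samples.*

*Proof.* Constants depend only on $R$ and $\rho_{\max}$, and the constant in the statement is chosen last. Put $\tau=\eta t$ and $\chi=(1-\bar\gamma)/100$. Divide the iterations into blocks of length $J=\lceil C\iota\rceil$. The hypotheses give $\eta J\le\nu/2\le\varepsilon$.

**Part 1: the good event.** List all training inputs together with $\mu_\pm$ and $\mu'_\pm$. For a training input $v$, let $\bar v$ be its class mean. For the other four vectors, let $\bar v=v$. Sub-Gaussian tails and a union bound give the following with probability $1-\delta/4$:

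- $\langle x_i,v\rangle=\langle\mu_{y_i},\bar v\rangle\pm C\varepsilon$ for each training input $x_i$ and each other entry $v$;
- $|\langle w_k^0,v\rangle|\le C\varepsilon$ for each entry $v$;
- $\mathbb E_\xi\langle w_k^0,\xi\rangle^2\le C\varepsilon^2$ for both distributions.

The last bound is Gaussian concentration for the $R$-Lipschitz function $w\mapsto(\mathbb E_\xi\langle w,\xi\rangle^2)^{1/2}$, whose mean is at most $R\nu$.

Call neuron $k$ *lucky* if an ID input of class $s_k$ has $\langle w_k^0,x\rangle\ge4\nu$ with probability at least $1-\chi$. Write $w_k^0=\nu a\mu_{s_k}+w^\perp$, where $a$ is standard normal and independent of $w^\perp\perp\mu_{s_k}$. Then
$$\langle w_k^0,x\rangle=\nu a(1+\langle\mu_{s_k},\xi\rangle)+\langle w^\perp,\xi\rangle.$$
With probability at least $1/2$ we have $\mathbb E_\xi\langle w^\perp,\xi\rangle^2\le2\nu^2R^2$. If also $a\ge C$, Chebyshev's inequality bounds the probability of $\langle w_k^0,x\rangle<4\nu$ by $4\sigma^2+2R^2/(a/2-4)^2\le\chi$. Hence, with probability $1-\delta/4$, there are at least $m/C$ lucky neurons of each sign.

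Say that $(x,y)$ *helps* $k$ if $y=s_k$, $\langle w_k^0,x\rangle\ge4\nu$ and $\zeta\|W^0x\|_\infty\le\nu$. Over $W^0$ and $x$, the last condition fails with probability at most $\zeta^2mR^2$. So with probability $1-\delta/4$ over $W^0$, it fails with probability at most $\chi$ over $x$.

By Hoeffding's inequality, with probability $1-\delta/4$ every complete block has two properties. Each class has frequency $\frac12\pm\chi$, and each lucky neuron is helped with frequency at least $\frac12-3\chi$. We work on the intersection of these events.

**Part 2: an invariant for every neuron.** Give each past example $i$ the weight $\eta q_ig_{ki}/N$, multiplied by $1-\eta\lambda$ for each later step. Let $P_k$ and $Q_k$ be the total weights of classes $s_k$ and $-s_k$. Then $P_k+Q_k\le\tau$. Every listed $v$ not yet used in training satisfies
$$\langle w_k,v\rangle=(1-\eta\lambda)^t\langle w_k^0,v\rangle+\langle P_k\mu_{s_k}-Q_k\mu_{-s_k},\bar v\rangle\pm\big(C\varepsilon(P_k+Q_k)+R^2\zeta\tau\big).\tag{4}$$
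Up to $C\varepsilon(1+P_k+Q_k)$, the pre-activation is therefore $P_k-\gamma Q_k$ on class $s_k$ and $\gamma P_k-Q_k$ on class $-s_k$.

Put $Y=(1-C\varepsilon)Q_k-(\bar\gamma+C\varepsilon)P_k$. If $Y>C\varepsilon$, the neuron is inactive on class $-s_k$, so $Y$ cannot increase. Otherwise its next value is at most $C\varepsilon+\eta$. Hence at all times
$$Q_k\le\bar\gamma P_k+C\varepsilon(1+P_k).\tag{5}$$

**Part 3: lucky neurons become active.** For $\tau\le1/8$, (4) gives $|h(x_i)|\le1/8+C\varepsilon$, so every $q_i$ is $1$. Fix a lucky $k$. Suppose that all earlier examples that help $k$ had $g_{ki}=1$. Then
$$P_k\ge(1-\lambda)(\tfrac12-3\chi)\tau-\eta J,\qquad Q_k\le(\tfrac12+\chi)\tau+\eta J.$$
By (4), a current example that helps $k$ satisfies
$$\langle w_k,x\rangle\ge2\nu+40\chi\tau>\nu+2R^2\zeta\tau\ge\zeta\|Wx\|_\infty.$$
Its gate is therefore $1$, which closes the induction. In particular, $P_k\ge1/32$ at the last block boundary with $\tau\le1/8$.

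**Part 4: lucky neurons stay active.** We show by induction that $P_k\ge1/32$ at all later block boundaries. This gives $P_k\ge1/64$ throughout the next block. By (4) and (5), the pre-activation on class $s_k$ is then at least
$$(1-\bar\gamma^2)P_k-C\varepsilon(1+P_k).$$
This exceeds $\zeta\|Wx\|_\infty$, which is at most $C\varepsilon$. So $g_{ki}=1$ on that class, and no neuron of the same sign gains weight from it faster than $k$. Thus
$$P_j\le P_k+1/8\qquad\text{whenever }s_j=s_k.\tag{6}$$

If the block starts with $P_k>1/16$, it ends with $P_k\ge1/32$. Otherwise (4)–(6) bound every margin of class $s_k$ in the block by $1/2+C\varepsilon$. Then $P_k$ gains at least $\eta J/4$ and loses at most $\lambda\eta J$, so it increases. This completes the induction.

**Part 5: the margins reach one.** Define
$$X_y=\frac1m\Big(\sum_{s_k=y}P_k+\sum_{s_k=-y}Q_k\Big),\qquad X_*=\frac1{1-\bar\gamma}.$$
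By (4) and (5), neuron $k$ outputs $P_k-\bar\gamma Q_k$ on class $s_k$ and $\bar\gamma P_k-Q_k$ on class $-s_k$, up to $C\varepsilon(1+P_k)$. So a current input $x$ of class $y$, and also $x=\mu_y$, has
$$yh(x)=X_y-\bar\gamma X_{-y}\pm C\varepsilon(1+X_++X_-).\tag{7}$$

Take $C_1$ large compared with the constants so far. We claim that $\max_yX_y\le X_*+C_1\varepsilon$ at all times. A step raises $X_y$ by at most $\eta$. If the claim holds and $X_y$ is within $\eta$ of the bound, then (7) puts the margins of class $y$ above $1+\zeta$, and $X_y$ does not increase. This proves the claim. It follows that each $X_y$ moves by at most $\eta J$ within a block.

Now take a block after Part 3 that starts with $\underline X=\min_yX_y\le X_*-C_1\varepsilon$. Suppose that class $y$ starts with $X_y\le\underline X+2\eta J$. Throughout the block, its margins are at most
$$(1-\bar\gamma)\underline X+4\eta J+C\varepsilon<1-\zeta.$$
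The lucky neurons then raise $X_y$ by at least $\eta J/C$, net of weight decay. A class that starts above $\underline X+2\eta J$ ends above $\underline X+\eta J$. So the minimum rises by at least $\eta J/C$ in every such block.

Consequently $X_y=X_*\pm C\varepsilon$ for all $\tau\ge C$, and (7) gives $yh(\mu_y)=1\pm C\varepsilon$. Averaging (6) over the lucky neurons and using (5) gives $P_j,Q_j\le C$ for all $j$.

**Part 6: features and risks.** By (5), we may replace $Q_k$ by $\min\{Q_k,\bar\gamma P_k\}$ at a cost of $C\varepsilon$. Then
$$\rho(P_k-Q_k)\ge\bar\rho(P_k+Q_k),$$
with equality and $Q_k=0$ if $\rho\le1$. Up to $C\varepsilon$, (4) gives
$$s_k\langle w_k,c\rangle=\|c\|^2(P_k+Q_k),\qquad \langle w_k,b\rangle=\|c\|^2\rho(P_k-Q_k),$$
$$\langle w_k,\mu'_y\rangle=\|c\|^2\big(ys_k(P_k+Q_k)-\kappa\rho(P_k-Q_k)\big).$$
The first line and Part 4 prove the claims about neurons. The second line gives
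$$-C\varepsilon\le yh(\mu'_y)\le\|c\|^2[1-\kappa\bar\rho]_+\cdot\frac1m\sum_{s_k=y}(P_k+Q_k)+C\varepsilon.$$
Since $\|c\|^2X_*=1/(1+\bar\rho)$, the right side averages over $y$ to at most $r+C\varepsilon$. If $\rho\le1$, the same computation gives $yh(\mu'_y)=r\pm C\varepsilon$ for each class. If $\rho>1$ and $\kappa\ge1$, the two bounds give this with $r=0$.

Finally, $\|w_k-(1-\eta\lambda)^tw_k^0\|\le C$, so fresh noise has $\mathbb E|\langle w_k,\xi\rangle|\le C\varepsilon$. Replacing a test input by its class mean thus changes $h$ by at most $C\varepsilon$ in expectation. The risk claims follow, because the hinge loss is $1$-Lipschitz and at least $1-yh$. ∎

## C. Critical Points of Deep ReLU Networks

For $L=2$ and $\rho\le1$, the alignment in the next lemma is the weight-decay analogue of results of Phuong and Lampert (2021) and Lyu et al. (2021).

**Lemma C.1 (Structure of critical points).** *Let $\vartheta$ be critical, with $A_+,A_->0$.*

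1. *If $\rho\le1$, every $w_k$ is a nonnegative multiple of $\mu_+$ or $\mu_-$, and*
$$h(x)=A_+[\langle\mu_+,x\rangle]_+-A_-[\langle\mu_-,x\rangle]_+.$$
*In particular, $\langle w_k,b\rangle=\rho|\langle w_k,c\rangle|$ and $yh(\mu'_y)=rA_y$.*
2. *If $\rho>1$, then $\langle w_k,b\rangle\ge|\langle w_k,c\rangle|$ and $0\le yh(\mu'_y)\le rA_y$. The upper bound is an equality if $L=2$.*
3. *Both $A_y$ are at most $1$. If $\mathcal E(\vartheta)<1/2$, both equal $1$.*

*Proof.* Let $Z_l$ and $\Phi_l$ be the two-column matrices of pre-activations and activations at $\mu_+,\mu_-$. Write the convex combination witnessing $0\in\mathcal G(\vartheta)$ as an average $\mathbb E_y$ over gates, for each class. Let $U_l$ have columns
$$\frac y{2\lambda}\,\mathbb E_y\Big[q\,\frac{\partial h(\mu_y)}{\partial z_l}\Big],$$
where $q$ is the hinge gate. Thus $U_L=(p_+,-p_-)$ with $p_y=\mathbb E_y[q]/(2\lambda)\ge0$.

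Put $H_l=\Phi_l^\top\Phi_l$ and $G_l=U_l^\top U_l$. Criticality says that
$$W_l=U_l\Phi_{l-1}^\top,\qquad\text{and hence}\qquad Z_l=U_lH_{l-1}.\tag{8}$$
Since $W_{l+1}^\top U_{l+1}=\Phi_lG_{l+1}$, backpropagation gives, for $l<L$,
$$(U_l)_{ky}=\begin{cases}(\Phi_lG_{l+1})_{ky}&\text{if }(Z_l)_{ky}>0,\\0&\text{if }(Z_l)_{ky}<0.\end{cases}\tag{9}$$

For $1\le l<L$, the columns of $\Phi_l$ are nonnegative. Neither is a nonnegative multiple of the other, because the remaining layers are positively homogeneous and the two outputs have strictly opposite signs. So $H_l$ is invertible, and its off-diagonal entry $\operatorname{off}(H_l)$ is nonnegative. Also $H_0$ is invertible, with $\operatorname{off}(H_0)=\gamma$.

Call hidden layer $l$ *regular* if $\operatorname{off}(H_{l-1})\ge0$. The only exception is layer $1$ when $\gamma<0$. Call the layer *split* if $H_l$ is diagonal, which means that no neuron is positive on both classes.

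**Part 1: regular layers have no negative pre-activations.** Let $z$ be a row of $Z_l$ in a hidden layer, viewed as a vector in $\mathbb R^2$. The matching row of $U_l$ is $u=H_{l-1}^{-1}z$. If $z_y<0$, then $u_y=0$, so $z=u_{-y}H_{l-1}e_{-y}$ with $u_{-y}\ne0$. By (9), $z_{-y}\ge0$. Hence $u_{-y}>0$, $z_{-y}>0$ and $\operatorname{off}(H_{l-1})<0$.

So every nonzero row has a positive entry, and a regular layer satisfies
$$Z_l=\Phi_l,\qquad W_l=\Phi_lH_{l-1}^{-1}\Phi_{l-1}^\top.\tag{10}$$

**Part 2: a regular layer is split or has $G_{l+1}=H_{l-1}^{-1}$.** Consider the symmetric matrix $\Delta=H_{l-1}^{-1}-G_{l+1}$. By (9), each row $z$ has $(\Delta z)_y=0$ whenever $z_y>0$. If the layer is not split, some row $z$ has two positive entries, and $\Delta z=0$.

Take a row $z'$ independent of $z$. If $z'$ has two positive entries, then $\Delta z'=0$, so $\Delta=0$. Otherwise $z'$ is a positive multiple of some $e_y$, so $\Delta_{yy}=0$. Together with $\Delta z=0$, this again forces $\Delta=0$.

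**Part 3: a sign invariant.** Put $M_l=G_lH_{l-1}=U_l^\top Z_l$. We claim that its off-diagonal entries are nonpositive for $l=L$ and for every regular $l$. For $l=L$ they are $-p_+A_-$ and $-p_-A_+$.

We proceed downward. For regular $l$, (8) and (10) give $M_l=H_{l-1}^{-1}H_l$. If the layer is split, the claim follows from $\operatorname{off}(H_{l-1}^{-1})\le0$. Otherwise Part 2 gives $M_l=G_{l+1}H_l=M_{l+1}$. This proves the claim.

If $H_{l-1}$ is diagonal, then $H_l=H_{l-1}M_l$ has $\operatorname{off}(H_l)\le0$, so $H_l$ is diagonal too. Thus every hidden layer above a split layer is split. For $\gamma=0$, all hidden layers are split.

**Part 4: layer $1$ is split when $\gamma<0$.** By Part 3,
$$(G_2)_{++}\operatorname{off}(H_1)+\operatorname{off}(G_2)(H_1)_{--}=(M_2)_{+-}\le0.$$
So $\operatorname{off}(G_2)\le0$, and $\Delta=H_0^{-1}-G_2$ has $\operatorname{off}(\Delta)>0$.

Suppose that a row $z$ of $Z_1$ has two positive entries. Then $\Delta z=0$, so both diagonal entries of $\Delta$ are negative. All such rows are parallel, while $\Phi_1$ has rank two. Hence some row has $z'_y>0\ge z'_{-y}$. For this row, (9) gives
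$$(G_2)_{yy}z'_y=(H_0^{-1}z')_y\le(H_0^{-1})_{yy}z'_y.$$
So $\Delta_{yy}\ge0$, a contradiction.

**Part 5: proof of claim 1.** Here $\gamma\le0$, so all hidden layers are split. Say that a neuron has type $y$ if it is positive at $\mu_y$. By (8), a neuron with no type has zero incoming and outgoing weights. By (10), the middle layers have nonnegative weights and connect only neurons of equal type. By (8), output weights on type $y$ have sign $y$.

Therefore a first-layer neuron $k$ of type $y$ has $y\,\partial h/\partial z_{1,k}\ge0$ for every choice of gates. Its row $u$ of $U_1$ thus has $u_{-y}\le0$. If $z_{-y}<0$, then $u_{-y}=0$ by (9). If $z_{-y}=0$, then $u_{-y}=\operatorname{off}(H_0^{-1})z_y\ge0$. In both cases $u_{-y}=0$, and $w_k=z_y\mu_y$.

It follows that $\phi_l(x)=\sum_y[\langle\mu_y,x\rangle]_+\phi_l(\mu_y)$ for $l=1$, and by (10) for all hidden layers. This gives the formula for $h$. Finally, $\langle\mu_y,\mu'_y\rangle=(1-\kappa\rho)/(1+\rho)$ and $\langle\mu_{-y},\mu'_y\rangle<0$.

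**Part 6: proof of claim 2.** Here all hidden layers are regular. The inequality $Z_1\ge0$ says exactly that $\langle w_k,b\rangle\ge|\langle w_k,c\rangle|$. Since $G_L$ is singular, Part 2 shows that layer $L-1$ is split.

Suppose that $\Pi x=\Phi_0v$. By (10), the pre-activation of hidden layer $l$ is $\Phi_lv^{(l)}$, where
$$v^{(1)}=v,\qquad v^{(l+1)}=H_l^{-1}\Phi_l^\top[\Phi_lv^{(l)}]_+.$$
We claim that $v^{(l+1)}\le[v^{(l)}]_+$ entrywise.

The vector $v^{(l+1)}$ is the least-squares linear fit to $f(z)=[\langle v^{(l)},z\rangle]_+$ on the rows of $\Phi_l$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the exact fits to independent pairs of rows. The weights are proportional to the squared determinants, an identity due to Jacobi. So it suffices to treat the exact fit $\hat v$ to one pair.

Fix $y$. Since the rows are nonnegative, we can order the pair so that $z=ae_y+a'z'$ with $a>0$ and $a'\ge0$. Sublinearity of $f$ gives
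$$a\hat v_y+a'f(z')=f(z)\le af(e_y)+a'f(z').$$
Hence $\hat v_y\le f(e_y)=[v^{(l)}_y]_+$, as claimed.

Thus $v^{(L-1)}\le[v]_+$. The last hidden layer is split, so $h(x)=\sum_yyA_y[v_y^{(L-1)}]_+$. For $x=\mu'_y$, (3) gives $[v_y]_+=r$ and $v_{-y}<0$. This proves claim 2, including equality for $L=2$.

**Part 7: proof of claim 3.** If $A_y>1$, then column $y$ of $U_1$ vanishes. So $W_1=u\mu_{-y}^\top$ for some vector $u$, and $u\ge0$ by (9). Then $\Phi_1$ has rank at most one, a contradiction.

Pairing the criticality condition with $\vartheta$ gives $\|\vartheta\|^2=L(p_+A_++p_-A_-)$. If $A_y<1$, then $p_y=1/(2\lambda)$, and
$$\mathcal E(\vartheta)\ge\frac{1-A_y}2+\frac{LA_y}4\ge\frac12.$$
This completes the proof. ∎

## D. Deep Networks: Proofs of Theorems 3.2 and 3.3

### D.1 SGD Stays near Critical Points

The next lemma uses the differential-inclusion method of Benaïm et al. (2005). Bolte et al. (2024) prove related results for inexact subgradient methods. We give a proof because we need uniformity in $d$ and a count of the exceptional iterations.

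**Lemma D.1 (Tracking).** *Fix $L,m,\rho,R$ and $\lambda,\varepsilon,\delta>0$. There is $K$ such that the following holds if $\|\theta_0\|\le B$ and $\sigma,\eta\le1/K$. With probability at least $1-\delta$, for all but $K/\eta$ of the iterations $t\le\exp(\eta^{-1/2})$, there is $\vartheta^*\in\mathcal C$ with*
$$\|\vartheta_t-\vartheta^*\|\le\varepsilon,\qquad \|V_t\|\le\varepsilon,\qquad \mathcal E(\vartheta^*)\le\mathcal E(\vartheta_0)+\varepsilon.$$

*Proof.* Constants $C$ depend only on $L,m,\rho,R,\lambda$. It suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. By Lemma A.2, $\|\theta_t\|\le B$ for all $t$. So all gradients are bounded, and the linear interpolation $\vartheta(\tau)$ of the iterates, with $\tau=\eta t$, is $C$-Lipschitz.

**Part 1: the drift.** Let $\mathcal G^\alpha(\vartheta)$ be the $\alpha$-neighbourhood of
$$\lambda\vartheta+\frac12\sum_y\operatorname{conv}\bigcup_{\|\vartheta'-\vartheta\|\le\alpha}\mathcal G_y(\vartheta').$$
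For an input $x=\mu_y+\xi$, obtain $\vartheta'$ from $\vartheta$ by adding $W_1\xi\mu_y^\top$ to the first layer. The pre-activations of $\vartheta'$ at $\mu_y$ equal those of $\theta$ at $x$. So the $\vartheta$-part of the gradient at $x$ lies within $C\|\Pi\xi\|$ of $\mathcal G_y(\vartheta')$.

We have $\mathbb E\|\Pi\xi\|\le\sqrt2\sigma$ and $\Pr[\|W_1\xi\|>\sqrt\sigma]\le B^2\sigma$. Hence the conditional mean of $(\vartheta_t-\vartheta_{t+1})/\eta$ lies in $\mathcal G^{C\sqrt\sigma}(\vartheta_t)$.

Fix $\alpha>0$, to be chosen below. Call the interval $[n,n+1]$ *$\alpha$-typical* if, throughout it,
$$\Big\|\vartheta(\tau)-\vartheta(n)+\int_n^\tau\bar g(s)\,ds\Big\|\le\alpha$$
for some selection $\bar g(s)\in\mathcal G^\alpha(\vartheta(s))$. For small $\sigma$ and $\eta$, Azuma's inequality in each coordinate shows that an interval fails to be typical with probability at most $C\exp(-\alpha^2/(C\eta))$. So all intervals up to the horizon are typical with probability $1-\delta/2$.

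**Part 2: the orthogonal part.** Let $Y_t\in[0,BR]$ be the batch average of $\|V_tx\|=\|V_t\xi\|$. Its conditional mean is at most $\sigma B$, and
$$\|V_{t+1}\|^2\le(1-\eta\lambda)\|V_t\|^2+C\eta Y_t+C\eta^2.$$
By Azuma's inequality again, with probability $1-\delta/2$ we have $\eta\sum Y_t\le2\sigma B+\alpha$ on every unit interval up to the horizon. Therefore
$$\|V_t\|^2\le B^2e^{-\lambda\eta t}+C(\sigma+\alpha+\eta).$$
For small $\sigma,\alpha,\eta$, this is at most $\varepsilon^2$ once $\eta t$ exceeds a constant depending on $\varepsilon$.

**Part 3: descent away from $\mathcal C$.** We claim that for each $\varepsilon'>0$ there is $\Lambda(\varepsilon')>0$ with the following property for small $\alpha$. If the curve reaches distance $\varepsilon'$ from $\mathcal C$ in an $\alpha$-typical interval, then $\mathcal E$ drops by at least $\Lambda(\varepsilon')$ across that interval.

Otherwise there are such curves on $[0,1]$ with $\alpha\to0$ and drop at most $o(1)$. By Arzelà–Ascoli, a subsequence converges uniformly to a Lipschitz curve $\vartheta(\cdot)$. Fix a time $\tau$ at which it is differentiable, and a closed convex neighbourhood of $\mathcal G(\vartheta(\tau))$. The maps $\mathcal G_y$ have closed graphs. So near $\tau$, and far along the subsequence, $\bar g$ lies in that neighbourhood.

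Taking difference quotients gives $-\dot\vartheta(\tau)\in\mathcal G(\vartheta(\tau))$. By Lemma A.1, $\frac d{d\tau}\mathcal E=-\|\dot\vartheta\|^2$ almost everywhere. The limit curve has no drop, so it is constant and hence lies in $\mathcal C$. This contradicts its reaching distance $\varepsilon'$ from $\mathcal C$.

**Part 4: counting intervals.** Cover the finite set $\mathcal E(\mathcal C)$ by disjoint open intervals $I_j$ of total length at most $\min\{\varepsilon,\Lambda(\varepsilon)/2\}$. Choose $\varepsilon'\le\varepsilon$ so that $\mathcal E$ maps the $\varepsilon'$-neighbourhood of $\mathcal C$ into $\bigcup_jI_j$. Choose $\alpha$ small enough for Part 2, and for Part 3 at both $\varepsilon$ and $\varepsilon'$. Let $\psi(a)$ be the length of $[0,a]\setminus\bigcup_jI_j$.

Across each unit interval, $\mathcal E$ either drops or stays inside one $I_j$. So $\psi(\mathcal E(\vartheta(n)))$ is nonincreasing, which gives $\mathcal E(\vartheta(n))\le\mathcal E(\vartheta_0)+\varepsilon$. Moreover, $\psi(\mathcal E)$ drops by at least $\Lambda(\varepsilon)/2$ whenever the curve reaches distance $\varepsilon$ from $\mathcal C$. This happens in at most $C/\Lambda(\varepsilon)$ unit intervals.

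On any other interval $[n,n+1]$, the curve stays within $\varepsilon$ of $\mathcal C$. Take $\varepsilon$ small compared with the gaps between critical values. By continuity, all critical points within $\varepsilon$ of this piece of the curve then have the same value. That value is at most $\mathcal E(\vartheta(n))+C\varepsilon$. ∎

At the iterations given by Lemma D.1, the network $h^*$ of $\vartheta^*$ satisfies
$$\mathbb E_{\rm ID}|h(x)-h^*(\mu_y)|+\mathbb E_{\rm OOD}|h(x)-h^*(\mu'_y)|\le C(\varepsilon+\sigma).\tag{11}$$
Indeed, on bounded sets the output is Lipschitz in the parameters and in $W_1x$, and $\mathbb E\|W_1\xi\|\le\sigma B$.

### D.2 Proof of Theorem 3.2

**Part 1: early training is a $\zeta$-run.** Let $C_*$ be the constant of Lemma B.1. Put
$$W=\beta W_1,\qquad \tilde\eta=\frac{\eta\beta^2}m,\qquad \tilde\lambda=\frac{\lambda m}{\beta^2},\qquad \nu=\frac\beta{\sqrt d},\qquad t_0=\lceil C_*/\tilde\eta\rceil.$$
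We may assume that $\beta\ge1$ and $\lambda,\tilde\eta\le1$. Constants $C'$ depend only on $L,m,R,\rho$. We work on the good event of Lemma B.1 with horizon $t_0$ and failure probability $\delta/3$. Its hypotheses are checked in Part 2. On this event, $\|W^0x\|_\infty\le1$ for the training inputs and for $\mu_\pm$.

Let $a_t$ be the largest of $\|\frac m\beta W_L-s^\top\|$ and $\|W_l-I\|$ for $2\le l<L$. Suppose that $t\le t_0$ and that this quantity has stayed at most $1$ so far. Then the backpropagated derivatives have norm at most $C'\beta$. So $W$ has moved by at most $C'\tilde\eta t_0\le C'$, and the hidden activations on those inputs have norm at most $C'/\beta$. One step therefore changes $a_t$ by at most $C'\eta$. For large $\beta$, induction gives
$$a_t\le C'\eta t_0\le C'/\beta^2\qquad(t\le t_0).$$

For $2\le l<L$, we then have, entrywise,
$$\beta z_l=[Wx]_+\pm C'a_t\|Wx\|_\infty.$$
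The output is within $C'a_t$ of that of the shallow network with weights $W$. Moreover,
$$\frac m\beta\,\frac{\partial h}{\partial z_{1,k}}=s_kg_k\pm C'a_t,$$
where $g_k$ is the product of the $k$-th gates of all hidden layers. This product is $0$ if $(Wx)_k<0$, and it is $1$ if $(Wx)_k>C'a_t\|Wx\|_\infty$. So up to time $t_0$, $W$ follows a $\zeta$-run with parameters $\tilde\eta,\tilde\lambda$ and $\zeta=C'/\beta^2$.

**Part 2: the objective falls to $1/4$.** Choose $\beta_0$ so that $\zeta(2+C_*)$, $\zeta^2m/\delta$ and $\tilde\lambda$ are small. The logarithm in Lemma B.1 is at most a constant times $\iota$. For large $K$, the remaining hypotheses of that lemma therefore hold, and it gives $A_\pm\ge7/8$ at time $t_0$.

By Markov's inequality, the initial $W_1$ has $\|W_1\|^2\le3m/\delta$ with probability $1-\delta/3$. By Lemma A.2,
$$\|\theta_{t_0}\|^2\le\|\theta_0\|^2+(2L+1)\eta t_0,$$
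which is bounded independently of $\lambda$ and $d$. Choose $\lambda_0$ so that this bound is at most $1/(4\lambda_0)$. Then $\|\theta_{t_0}\|\le B$ and $\mathcal E(\vartheta_{t_0})\le1/4$.

**Part 3: later iterations.** Apply Lemma D.1 from time $t_0$, with failure probability $\delta/3$ and a sufficiently small accuracy. Each resulting critical point has $\mathcal E(\vartheta^*)<1/2$. This forces $A_\pm>0$, so Lemma C.1 applies and gives $A_\pm=1$. Also,
$$2=h^*(\mu_+)-h^*(\mu_-)\le2B^{L-1}\|W_1^*c\|.$$
All three conclusions now follow from Lemma C.1 and (11). When $\rho>1$ and $\kappa\ge1$, we use that $r=0$, so the two bounds in claim 2 of Lemma C.1 coincide. ∎

### D.3 Proof of Theorem 3.3

By Lemma A.2, $\|\theta_t\|\le B$ after $\lceil2\log(1+\|\theta_0\|)/(\eta\lambda)\rceil$ steps. Apply Lemma D.1 from that time, with a sufficiently small accuracy.

If the nearby critical point has some $A_y\le0$, its average hinge loss on the class means is at least $1/2$. Then (11) gives $\mathcal R_{\rm ID}\ge0.49$. Otherwise Lemma C.1 gives the relations for first-layer neurons and $yh^*(\mu'_y)\le rA_y\le r$. By (11), the network is $\varepsilon$-contaminated. ∎

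## E. Other Objectives and Linear Networks: Proofs of Theorems 3.4 and 3.5

### E.1 Proof of Theorem 3.4

Consider the closed convex cone
$$\mathcal K=\{\alpha_+\mu_++\alpha_-\mu_-+v:\ \alpha_\pm\ge0,\ \Pi v=0\}.$$
The function $w\mapsto\rho|\langle w,c\rangle|-\langle w,b\rangle$ is nonpositive on $\mathcal K$ and has Lipschitz constant $\sqrt\rho\le1$. So it suffices to bound the expectation of $F_t=\sum_k\operatorname{dist}(w_k,\mathcal K)^2$.

Write $w=(\alpha_+\mu_++\alpha_-\mu_-+v)+n$, where the bracket is the projection of $w$ onto $\mathcal K$. Optimality of the projection gives $\langle n,\mu_y\rangle\le0$ and $\alpha_y\langle n,\mu_y\rangle=0$. We claim that every $x=\mu_y+\xi$ with $\langle w,x\rangle\ge0$ satisfies
$$|\langle n,x\rangle|\le|\langle w,\xi\rangle|+|\langle n,\xi\rangle|.\tag{12}$$
This is clear if $\langle n,\mu_y\rangle=0$. Otherwise $\alpha_y=0$, and $\gamma\le0$ gives
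$$-\langle w,\xi\rangle\le\langle w,\mu_y\rangle=\gamma\alpha_{-y}+\langle n,\mu_y\rangle\le\langle n,\mu_y\rangle<0.$$
This proves (12).

Let $n_k$ be the residual of $w_k$. Compare the updated $w_k$ with $(1-\eta\lambda)(w_k-n_k)\in\mathcal K$. Expanding the square gives
$$F_{t+1}\le(1-\eta\lambda)F_t+\frac{2\eta}N\sum_{i,k}|(u_i)_k|\,|\langle n_k,x_i\rangle|+\eta^2R^2\Gamma^2.$$
We have $\|n_k\|\le\|w_k\|$, and the batch is independent of $W$. By (12) and Cauchy–Schwarz, the sum over $k$ has expectation at most $2\sigma D\Gamma$ for each $i$. Iterating from $F_0\le D^2$ proves the theorem. ∎

### E.2 Proof of Theorem 3.5

Lemmas A.1, A.2 and D.1, and inequality (11), hold with the same proofs when all ReLU gates equal $1$. By (3), it suffices to show that $W_1b=0$ at every critical point, since then $h^*(\mu'_y)=h^*(\mu_y)$.

Put $a=(W_L\cdots W_2)^\top$, and let $q_\pm$ be the averaged hinge gates. Criticality gives $2\lambda W_1=a(q_+\mu_+-q_-\mu_-)^\top$. Hence
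$$W_1b=\frac{\|b\|^2}{2\lambda}(q_+-q_-)\,a,\qquad A_+-A_-=2a^\top W_1b=\frac{\|a\|^2\|b\|^2}\lambda(q_+-q_-).$$
The hinge gate is nonincreasing in the margin, so $(A_+-A_-)(q_+-q_-)\le0$. Therefore $(q_+-q_-)a=0$, and $W_1b=0$. ∎
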